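# Asymptotically Optimal Strategies in Security Diffusion Games on Random Networks of Growing Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

In a security diffusion game, a defender spreads a budget over the nodes of a network. An attacker then captures nodes one by one, and a node falls faster when more of its neighbors have fallen. On random networks this game has so far been studied by simulating heuristics. We find, with the exact leading constant, the budget needed to stop every attack from capturing a fixed fraction of an inhomogeneous random network within time $T$. The network has $n$ nodes, and its average degree $D=o(n)$ tends to infinity, however slowly.

For every irreducible integrable kernel, and for $T$ of order at least $n\ln D$, the budget divided by $TD/\ln D$ converges to the value of a convex program. This program minimizes the norm of a coalitionally rational allocation in a cooperative game where a coalition is worth the square root of its number of edges. When the value is finite, the optimal protection levels are asymptotically unique and proportional to the square of the minimizer. On Chung–Lu networks with finite degree variance, they are proportional to the squared degree wherever resources are spent.

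We also solve the game on power-law Chung–Lu networks with exponent in $(2,3]$, for $D=n^{o(1)}$ and $T$ of order at least $n$. There the logarithm disappears. Below exponent 3, an asymptotically optimal defense leaves a constant fraction of the nodes, those of highest expected degree, unprotected.

## 1 Introduction

Most models of network defense treat the spread of an attack as a random process. Waniek, Michalak and Alshamsi [1] introduced *security diffusion games*, in which the attacker plans the whole spread. The defender first assigns resources $\phi(v)$ to each node $v$. The attacker then captures nodes in an order of her choice, paying for each node $d(v)+\phi(v)$ divided by the number of its captured neighbors. The question is where the resources should go.

The answer is given in [1] for stars and cliques. That paper also computes optimal attacks on trees and proves that the attacker's problem is NP-complete in general. For random graphs, scale-free networks and small worlds it compares heuristics by simulation, and reports that game-theoretic centralities often do well.

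The underlying diffusion model, which has no defender, is due to Alshamsi, Pinheiro and Hidalgo [2]. They solve it on wheels and, lacking an analytic solution, treat scale-free networks numerically. Waniek et al. [3] add hardness results and an algorithm for networks of bounded treewidth and degree. We know of no earlier asymptotic formula for the value of the game on these random network models.

Related problems suggest protecting the hubs. Against stochastic epidemics, targeting hubs is effective on scale-free networks [4, 5], and distributing an antidote in proportion to degree has rigorous guarantees [6]. Degree-dependent protection has also been studied for attackers who pay to delete nodes [7, 8]. These models lack the feature that drives ours: each capture makes later captures cheaper, and the attacker chooses the order to exploit this.

We solve the game asymptotically on the inhomogeneous random networks of Bollobás, Janson and Riordan [9], when the average degree $D$ grows. Neither player is restricted to a family of strategies.

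Our first result, Theorem 1, covers every irreducible integrable kernel. It identifies the centrality that the defender should use. Give each set of nodes a worth equal to the square root of the number of edges inside it. Among all allocations that pay every set at least its worth, take the one of least Euclidean norm, and square it. Whenever this norm is finite in the limit, the result is the unique asymptotically optimal protection profile. It is the squared degree on Chung–Lu networks [10], and the squared eigenvector centrality for square-integrable kernels with one positive eigenvalue. On power-law Chung–Lu networks with exponent above 3, the Uniform, Equality and High Degree heuristics of [1] need more than any constant multiple of the optimal budget.

For exponents at most 3 the norm is infinite, and the game takes place on a different scale. Theorem 2 solves this case for $D=n^{o(1)}$. Below exponent 3 the usual advice is reversed. The hubs are so densely linked to one another that resources placed on them buy too little time, and an optimal defender abandons them. Theorem 3, in the appendix, solves a small-world model.

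The proofs borrow several ideas. Comparing the edge count of a set with the square of its total weight follows Motzkin and Straus [11]. Random orderings are a familiar tool in target set selection [12], and we connect ours by the packing argument of [13]. Choosing an allocation of least norm is in the spirit of the egalitarian solution of Dutta and Ray [14].

## 2 Preliminaries

Let $G=(V,E)$ be a simple undirected network on $V=\{1,\dots,n\}$. We write $d(v)$ for the degree of $v$ and $d_S(v)$ for its number of neighbors in $S$. Let $e(S)$ be the number of edges inside $S$, and let $e(S,S')$ be the number of adjacent ordered pairs in $S\times S'$. For a vector $y$ indexed by nodes, $y(S)=\sum_{v\in S}y_v$. We put $t^+=\max(t,0)$ and $\ln^+t=(\ln t)^+$.

We identify node $v$ with the interval $I_v=((v-1)/n,v/n]$. Sets of nodes thus become subsets of $[0,1]$, and vectors become step functions.

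A *kernel* is a symmetric measurable function $\kappa:[0,1]^2\to[0,\infty)$ with integral 1. Define

$$\kappa(A,B)=\int_{A\times B}\kappa,\qquad \psi(\xi)=\int_0^1\kappa(\xi,\xi')\,d\xi',\qquad \psi_v=n\int_{I_v}\psi .$$

The kernel is *irreducible* if $\kappa(A,A^c)>0$ whenever $A$ has measure strictly between 0 and 1.

In the random network $G(n,D,\kappa)$, distinct nodes $u,v$ are adjacent independently with probability $\min\{1,Dn\,\kappa(I_u,I_v)\}$. Throughout, $\kappa$ is fixed, $n\to\infty$, $D\to\infty$ and $D=o(n)$. The kernel $\kappa=1$ gives the Erdős–Rényi network. The kernel $\kappa(\xi,\xi')=\psi(\xi)\psi(\xi')$ with $\psi>0$ gives the Chung–Lu network with degree profile $\psi$. We write *w.h.p.* for "with probability tending to 1".

We use the following form of Bernstein's inequality. For each $\epsilon>0$ there is $C_\epsilon$ such that every sum $X$ of independent $[0,2]$-valued variables satisfies

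$$\Pr\big(|X-\mathbb EX|>\epsilon\,\mathbb EX+C_\epsilon t\big)\le 2e^{-t}\qquad(t>0).\tag{1}$$

The next lemma collects standard facts from the theory of sparse graph limits (cf. [15]). Appendix A proves it.

**Lemma 1.** *W.h.p., $G(n,D,\kappa)$ satisfies*

$$\max_{S,S'\subseteq V}\big|e(S,S')-Dn\,\kappa(S,S')\big|=o(Dn).\tag{2}$$

*Every sequence of networks satisfying (2) has the following properties for large $n$.*

*(a) $\sum_v|d(v)-D\psi_v|=o(Dn)$.*

*(b) For each $\epsilon>0$ there is $\delta>0$ such that any $\delta n$ nodes meet fewer than $\epsilon Dn$ edges, and any family of disjoint sets, each of size at most $\delta n$, contains fewer than $\epsilon Dn$ edges in total.*

*(c) If $\kappa$ is irreducible, then for each $\delta>0$ there is $c>0$ such that $e(S,V\setminus S)\ge cDn$ whenever $\delta n\le|S|\le(1-\delta)n$.*

## 3 The Model

We recall the game of [1].

**Definition 1 (Security diffusion game).** The defender chooses $\phi:V\to[0,\infty)$ with sum at most $\Phi$. This gives each node the *weight* $w_v=d(v)+\phi(v)$. Having seen $\phi$, the attacker chooses an *attack*: a sequence $\gamma=(\gamma_1,\gamma_2,\dots)$ of distinct nodes in which every node but the first has an earlier neighbor. Let $b_1=1$, and for $i>1$ let $b_i$ be the number of earlier neighbors of $\gamma_i$. The attack takes time

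$$\tau_w(\gamma)=\sum_i \frac{w_{\gamma_i}}{b_i}.$$

The attacker maximizes, and the defender minimizes, the number of nodes captured within time $T$.

We also use $\tau_w$ for arbitrary nonnegative weights $w$.

**Definition 2 (Critical budget).** Given $k$ and $T$, a defense is *blocking* if every attack on $k$ nodes takes time greater than $T$. The *critical budget* $\Phi^*=\Phi^*(G,k,T)$ is the infimum of $\sum_v\phi(v)$ over blocking defenses.

Under optimal play the attacker captures fewer than $k$ nodes if $\Phi>\Phi^*$, and at least $k$ nodes if $\Phi<\Phi^*$.

**Definition 3 (Square-root game).** In the square-root game of $\kappa$, a measurable coalition $A\subseteq[0,1]$ is worth $\sqrt{\kappa(A,A)}$. For $\rho\ge0$, let

$$\mathcal C_\rho=\Big\{x\in L^2[0,1]:\ x\ge\sqrt{\rho\psi},\ \ \int_Ax\ge\sqrt{\kappa(A,A)}\ \text{ for all }A\Big\}.$$

This set is closed and convex. If it is nonempty, let $x_\rho$ be its unique element of least norm and put $\chi_\rho=\|x_\rho\|_2^2-\rho$. Otherwise put $\chi_\rho=\infty$.

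Thus $\mathcal C_0$ is the core of the square-root game with the efficiency constraint removed. The parameter $\rho$ will account for the protection $d(v)$ that each node has for free.

## 4 Finding Optimal Strategies

We first prove one bound for each player on arbitrary networks. We then show that these bounds meet on random networks, and finally turn to heavy-tailed degrees.

### 4.1 Bounds for Arbitrary Networks

The first lemma turns a bound on edge counts into a bound on the time of every attack.

**Lemma 2.** *Let $z,\eta>0$ and $M\ge0$, and let $0<y_v\le\eta z$ for all $v$. Suppose that*

$$2e(S)+2\le y(S)^2+2z\,y(S)+M$$

*for every nonempty $S$. Then every attack $\gamma$ with node set $S$ satisfies*

$$\sum_i\frac{y_{\gamma_i}^2}{b_i}\ \ge\ \frac1{1+\eta}\ln\Big(1+\frac{y(S)}z\Big)-\frac M{2z^2}.$$

*Proof.* Write $y_i$ for $y_{\gamma_i}$, and put $Y_i=z+y_1+\dots+y_i$ and $c_i=(Y_{i-1}+Y_i)/2$. Then $y_ic_i=(Y_i^2-Y_{i-1}^2)/2$. Also $b_1+\dots+b_i=e(\{\gamma_1,\dots,\gamma_i\})+1$. So the hypothesis says that every partial sum of the numbers $b_i-y_ic_i$ is at most $M/2$.

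By convexity of $b\mapsto1/b$,

$$\frac{y_i^2}{b_i}\ge\frac{y_i}{c_i}-\frac{b_i-y_ic_i}{c_i^2}.$$

The numbers $1/c_i^2$ decrease and are at most $1/z^2$. By summation by parts, the subtracted terms total at most $M/(2z^2)$. Finally, $(1+\eta)y_i/c_i\ge y_i/Y_{i-1}\ge\ln(Y_i/Y_{i-1})$, and these logarithms telescope. ∎

The second lemma shows that a random order can be made into a valid attack at little extra cost.

**Lemma 3.** *Let $U$ induce a connected network, with $1\le\delta\le d_U(v)\le\Delta$ and $w_v\le w_{\max}$ for all $v\in U$. For each integer $j$ with $3\le j\le|U|/2$, some attack captures at least $j$ nodes in time at most*

$$\frac1{1-2/j}\left[\Big(4+\ln^+\frac{2j\Delta}{|U|}\Big)\sum_{v\in U}\frac{w_v}{d_U(v)}+\frac{5w_{\max}|U|}{\delta}\right].$$

*Proof.* We work inside $U$. Capture any node and call it a center. While some node is at distance exactly 3 from the set of centers, capture it along a shortest path and make it a center. The centers have disjoint neighborhoods, so there are at most $|U|/\delta$ of them. This phase costs at most $3w_{\max}|U|/\delta$, and it leaves every node within distance 2 of a center.

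Now give the nodes independent uniform labels in $[0,1]$. Capture those with label at most $t=2j/|U|$ in increasing order, skipping nodes already held. A node with no neighbor of smaller label is reached from a center, at cost at most $2w_{\max}$. This happens to a given node with probability at most $1/\delta$.

Any other node $v$ costs at most $w_v/b$, where $b\ge1$ counts its neighbors of smaller label. Given that the label of $v$ is $u$, the variable $b$ is binomial with parameters $d=d_U(v)$ and $u$. Hence

$$\mathbb E\frac{\mathbf 1_{b\ge1}}b\le\mathbb E\Big[\frac1{b+1}+\frac3{(b+1)(b+2)}\Big]\le\frac1{du}+\frac3{(du)^2}.$$

We use this bound for $u>1/d$ and the bound 1 for $u\le1/d$. Integrating over $u\le t$ gives at most $(4+\ln^+(dt))/d$.

The expected total time is therefore at most the expression in square brackets. By Chebyshev's inequality, at least $j$ labels are at most $t$ with probability at least $1-2/j$. Some outcome in this event gives the required attack. ∎

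We also need a way to finish an attack. When the captured set is $I$, the numbers $d_I(v)$ for $v\notin I$ sum to $e(I,V\setminus I)$. So some further node can be captured in time at most

$$\frac{w(V)}{e(I,V\setminus I)}.\tag{3}$$

Under Lemma 1(c), this is $O(w(V)/(Dn))$ as long as $|I|/n$ stays bounded away from 0 and 1.

### 4.2 Optimal Strategies for Inhomogeneous Random Networks

**Theorem 1.** *Let $\kappa$ be irreducible and let $G=G(n,D,\kappa)$, with $D\to\infty$ and $D=o(n)$. Put $L=\ln(kD/n)$ and $\bar w=TD/(nL)$. Suppose that*

$$\limsup \frac kn<1,\qquad \frac L{\ln\ln D}\to\infty,\qquad \frac{nL}T\to\rho\in[0,\infty).$$

*Then, in probability,*

$$\frac{L}{TD}\,\Phi^*\ \longrightarrow\ \chi_\rho .$$

*If $\chi_\rho<\infty$, then all blocking defenses of budget $(\chi_\rho+o(1))TD/L$ satisfy $(d+\phi)/\bar w\to x_\rho^2$ in $L^1$, in probability.*

In words, the defender should raise the weights to $\bar w\,x_\rho^2$, and no other profile does as well. If $k$ is a fixed fraction of $n$, then $L\sim\ln D$, so the leading term does not depend on that fraction.

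*Proof.* **The defense.** Fix $x\in\mathcal C_0$ and $\epsilon\in(0,1)$. Put

$$x_v=\epsilon+n\int_{I_v}x,\qquad \phi(v)=\big((1+\epsilon)^3\bar w\,x_v^2-d(v)\big)^+.$$

By Lemma 1(a), $d/\bar w\to\rho\psi$ in $L^1$. The step functions $(x_v)$ converge to $x+\epsilon$ in $L^2$. So the budget divided by $n\bar w=TD/L$ tends to

$$\int\big((1+\epsilon)^3(x+\epsilon)^2-\rho\psi\big)^+ .$$

For $x=x_\rho$, this tends to $\chi_\rho$ as $\epsilon\to0$. It remains to show that $\phi$ is blocking w.h.p.

Since $x\in\mathcal C_0$, we have $2\,\mathbb Ee(S)\le Dn\,\kappa(S,S)\le(D/n)\,x(S)^2$. Apply (1) with $t=2|S|\ln(en/|S|)$. There are at most $(en/j)^j$ sets of size $j$, and $\sum_{j=1}^n(j/(en))^j\to0$. Hence, w.h.p., all nonempty $S$ satisfy

$$2e(S)\le(1+\epsilon)\frac Dn\,x(S)^2+C|S|\ln\frac{en}{|S|},$$

where $C$ depends only on $\epsilon$.

If $|S|\ge C\epsilon^{-3}n\ln D/D$, the last term is at most $\epsilon^3(D/n)|S|^2\le\epsilon(D/n)x(S)^2$. For smaller sets it is $O(n\ln^2D/D)$. Put $y_v=(1+\epsilon)\sqrt{D/n}\,x_v$ and $z=C'\sqrt{n/D}\,\ln D$, with $C'$ a large constant. Then

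$$2e(S)+2\le(y(S)+z)^2\qquad\text{for all }S.\tag{4}$$

Every $y_v$ is at least $y_{\min}=\epsilon\sqrt{D/n}$. Replace $y_v$ by $\min(y_v,1/y_{\min})$. Inequality (4) survives this change. Indeed, it holds for the unchanged nodes of $S$, and each pair $u,v$ that involves a changed node has $y_uy_v\ge1$, which pays for a possible edge.

Lemma 2 now applies with $M=z^2$ and $\eta=O(1/\ln D)$. Since $w_v\ge(1+\epsilon)(T/L)y_v^2$, every attack on $k$ nodes takes time at least

$$(1+\epsilon)\frac TL\Big[(1-o(1))\ln\frac{\epsilon kD}{C'n\ln D}-\frac12\Big]=(1+\epsilon-o(1))\,T .$$

So $\phi$ is blocking.

**The attack.** This half of the proof is deterministic. Take any sequence of networks satisfying (2), with blocking defenses of budget $O(n\bar w)$. Let $y^{(n)}=\sqrt{w/\bar w}$. Then

$$\|y^{(n)}\|_2^2=\frac{\sum_v\phi(v)}{n\bar w}+\rho+o(1),\tag{5}$$

so these functions are bounded in $L^2$.

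*Claim. Every weak limit point $y$ of $y^{(n)}$ lies in $\mathcal C_\rho$.*

Pass to a subsequence converging weakly to $y$. We have $y^{(n)}\ge\sqrt{d/\bar w}$, and the right side converges to $\sqrt{\rho\psi}$ in $L^2$. So $y\ge\sqrt{\rho\psi}$.

Suppose that $\kappa(A,A)>(\int_Ay)^2$ for some $A$. By approximation, we may take $A$ to be a finite union of intervals. Fix $\epsilon>0$ with

$$\kappa(A,A)>(1+\epsilon)\Big(\epsilon+\int_Ay\Big)^2+5\epsilon .$$

By Lemma 1(b), there is a constant $K$ such that the nodes with $y^{(n)}_v>K$ or $d(v)>KD$ meet at most $\epsilon Dn$ edges. Let $S$ consist of all other nodes with $I_v\subseteq A$. Put $t_v=y^{(n)}_v+\epsilon$ and $\Lambda=(1+\epsilon)D/n$. By (2) and weak convergence, for large $n$,

$$2e(S)-\Lambda\,t(S)^2\ge2\epsilon Dn .$$

Now repeatedly delete from $S$ any node $v$ with $d_S(v)<\Lambda t_v\,t(S\setminus\{v\})$. Each deletion increases $e(S)-\Lambda\sum_{\{u,v\}\subseteq S}t_ut_v$. The final set $S'$ therefore has $e(S')\ge\epsilon Dn$, and so $|S'|\ge\epsilon n/K$. Since $\epsilon\le t_v\le K+\epsilon$, each $v\in S'$ satisfies

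$$d_{S'}(v)\ge(1-o(1))\Lambda t_v\,t(S')=\Omega(D).$$

As $w_v\le\bar w\,t_v^2$, it follows that

$$\sum_{v\in S'}\frac{w_v}{d_{S'}(v)}\le(1+o(1))\frac{\bar w}\Lambda=\frac{1+o(1)}{1+\epsilon}\cdot\frac TL .$$

By Lemma 1(b), some connected component $U$ of $S'$ has $\Omega(n)$ nodes. Apply Lemma 3 to $U$ with $j=\min(k,\lfloor|U|/2\rfloor)$, which tends to infinity. The logarithm in that lemma is at most $L+O(1)$, and its last term is $O(\bar wn/D)=O(T/L)$.

If $j<k$, then $j=\Omega(n)$, and (3) extends the attack to $k$ nodes in further time $O(w(V)/D)=O(T/L)$. In either case the total time is at most $(1+o(1))T/(1+\epsilon)$. This contradicts the blocking property and proves the claim.

The norm is weakly lower semicontinuous, so the claim and (5) give $\liminf\Phi^*/(n\bar w)\ge\chi_\rho$. If $\mathcal C_\rho$ is empty, the claim rules out any bounded subsequence, and the limit is infinite.

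Finally, suppose that the budgets are $(\chi_\rho+o(1))n\bar w$. Then $\|y^{(n)}\|_2\to\|x_\rho\|_2$ by (5), so the only possible weak limit point is $x_\rho$. Weak convergence together with convergence of norms gives $y^{(n)}\to x_\rho$ in $L^2$. Hence $w/\bar w\to x_\rho^2$ in $L^1$. ∎

The lower bound on $\Phi^*$ used only (2). Thus, among all networks with the same large-scale edge densities, random ones are asymptotically the cheapest to defend.

The theorem can also be read as a formula for the value of the game. Suppose that $\chi_0<\infty$, $\Phi\gg Dn$, and $\ln\ln D\ll\chi_0TD/\Phi\le(1-\epsilon)\ln D$ for a fixed $\epsilon>0$. Then, w.h.p., the number of nodes captured under optimal play is

$$\frac nD\,\exp\Big((\chi_0+o(1))\frac{TD}\Phi\Big).$$

### 4.3 Optimal Strategies for Scale-Free Networks

We now consider the Chung–Lu network with degree exponent $\lambda\in(2,3]$. Its profile is

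$$\psi(\xi)=(1-g)\,\xi^{-g},\qquad g=\frac1{\lambda-1}\in\big[\tfrac12,1\big),$$

so nodes are numbered in order of decreasing expected degree. Fix $\alpha\in(0,1)$ and let $k=\lceil\alpha n\rceil$.

To state the result, put $Q(t)=1$ for $t\le1$ and

$$Q(t)=t^{-g}\exp\Big((1-g)\int_1^tu^{-2g}\,du\Big)\qquad\text{for }t>1.$$

If $\lambda<3$, then $Q$ decreases strictly to 0 on $[1,\infty)$. In that case let $a_0\in(0,\alpha)$ be the unique solution of $\int_0^1Q(\xi/a_0)\,d\xi=\alpha$. If $\lambda=3$, then $Q=1$, and we put $a_0=\alpha$.

For $a\in[a_0,\alpha]$, define $c=c(a)\in[a,1]$ by $\int_0^cQ(\xi/a)\,d\xi=\alpha$, and put

$$\mu(a)=\frac{a^{2g-1}}{1-g},\qquad B(a)=\frac{a^g}g+\mu(a)\big(c^{1-g}-a^{1-g}\big).$$

**Theorem 2.** *Consider this network with $D\to\infty$ and $D=n^{o(1)}$. Suppose that $n/T\to\rho\in[0,\infty)$. Then, in probability,*

$$\frac{\Phi^*}{TD}\ \longrightarrow\ F=\max_{a_0\le a\le\alpha}\frac{(1-\rho B(a))^+}{\mu(a)} .$$

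*If $\lambda<3$, then w.h.p. some blocking defense of budget $(F+o(1))TD$ gives nothing to the first $\lfloor a_0n\rfloor$ nodes. Moreover, for each fixed $a'<a_0$, every blocking defense of such a budget spends only $o(TD)$ on the first $a'n$ nodes.*

For example, let $T\gg n$. At $\lambda=3$ the critical budget is $(1/2+o(1))TD$, whatever the fraction $\alpha$. For $\lambda<3$ we get $F=(1-g)a_0^{1-2g}$, which has order $\alpha^{-(3-\lambda)}$ for small $\alpha$.

*Proof.* Fix $a\in[a_0,\alpha]$. The attacker will scan the nodes in order and take a fraction $q(\xi)$ of those near $\xi$, where

$$q(\xi)=Q(\xi/a)\,\mathbf 1_{\xi\le c}.$$

Define also

$$s(\xi)=\int_0^\xi q\psi,\qquad R(\xi)=\int_\xi^1q,\qquad \ell=\frac q{\psi s}.$$

On $(0,a]$ we have $s(\xi)=\xi^{1-g}$. On $[a,c]$ the function $q/(\mu(a)\psi)$ has derivative $q\psi$ and equals $a^{1-g}$ at $a$, so it coincides with $s$. Therefore

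$$\ell(\xi)=\frac{\min(\xi,a)^{2g-1}}{1-g}\,\mathbf 1_{\xi\le c}\ \le\ \mu(a),\qquad \int_0^1\psi\ell=B(a).\tag{6}$$

We call $\frac1n\sum_{v\in S}\psi_v$ the *volume* of a set $S$.

**Step 1: the attack.** We show that w.h.p., simultaneously for all weights $w\ge0$, some attack on $k$ nodes takes time at most

$$\frac1D\sum_vw_v\,\ell(v/n)+o\Big(\frac{w(V)}D\Big).\tag{7}$$

For a fixed network and a random attack, the *load* of a node is the expected coefficient of its weight in $\tau_w$. We construct a random attack, independent of $w$, in which every load is small.

Fix a small $\epsilon>0$ and an integer $K\ge2$ with $K^{g-1}\le\epsilon$. Put $N_h=K^h\lceil n^{3/4}\rceil$, and consider the blocks $V_h=(N_{h-1},N_h]$ with $h\ge1$ and $N_h\le n^{7/8}$. There are $\Theta(\ln n)$ such blocks. We use only nodes beyond $n^{3/4}$. For large $n$, two such nodes are adjacent with probability exactly $D\psi_u\psi_v/n$.

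*Starting the attack.* Inside $V_h$, all edge probabilities are at least $(1-g)^2D/N_h$, because $g\ge1/2$. So $G[V_h]$ contains an Erdős–Rényi network of average degree $\Theta(D)$. Apply Theorem 1 to that network with $\rho=0$, noting that $\chi_0=1$ for the constant kernel, and rescale the weights. We obtain that, w.h.p., every $w\ge0$ admits an attack on at least $(1-\epsilon/K)|V_h|$ nodes of $V_h$ in time $O(w(V_h)\ln D/D)$. The failure probability is $o(1)$ uniformly in $h$, since the theorem applies along every sequence $h(n)$.

When $G[V_h]$ has this property, the minimax theorem gives a random attack of that size, determined by $G[V_h]$, with all loads $O(\ln D/D)$. The attacker picks $h$ uniformly and plays this attack, or gives up if the property fails. The load on any node from this phase is $O(\ln D/(D\ln n))=o(1/D)$.

The profile $\psi$ varies by a factor of at most $K$ on $V_h$. So the attacker now holds at least a $1-\epsilon$ share of the volume of $V_h$, and hence volume at least $(1-2\epsilon)s(N_h/n)$.

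*The scan.* She next considers $v=N_h+1,\dots,\lfloor cn\rfloor$ in order, and *selects* each $v$ independently with probability $q(v/n)$. She captures a selected node if it has at least

$$(1-4\epsilon)D\psi_v\,s\big((v-1)/n\big)$$

captured neighbors, and otherwise *rejects* it. For every network, the total load on $v$ is thus at most $((1+5\epsilon)\ell(v/n)+o(1))/D$.

We claim that, w.h.p. over both the network and her choices, the captured volume after each step $v$ is at least $(1-3\epsilon)s(v/n)$. Suppose that this has held before step $v$. The edges from $v$ to earlier nodes have not yet been examined. So the number of captured neighbors of $v$ is a sum of independent indicators, with mean at least $(1-3\epsilon)D\psi_vs((v-1)/n)$. This mean is $\Omega(D)$, because $\psi s\ge Q(1/a)/\mu(a)$ on $(0,c]$. By Chebyshev's inequality, $v$ is rejected with conditional probability $O(1/D)$.

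Up to and including the first violation of the claim, the rejections are therefore dominated by independent trials of probability $O(1/D)$. By (1), w.h.p. each range $(m,2m]$ with $m=2^jN_h$ contains $O(m/D)$ of them. The volume rejected up to step $v$ is then $O((v/n)^{1-g}/D)=o(s(v/n))$.

The selected volume up to step $v$ is $s(v/n)-s(N_h/n)+o(s(v/n))$, uniformly in $v$, w.h.p. For $v\le an$ there is no error, and beyond $an$ this is the law of large numbers for bounded terms. So the captured volume is at least $(1-2\epsilon-o(1))s(v/n)$, and no first violation occurs. In particular only $o(n)$ nodes are rejected, and $(\alpha-o(1))n$ nodes are captured.

By Markov's inequality, w.h.p. the network is such that this outcome has probability $1-o(1)$ over the attacker's choices. Conditioning on it multiplies the load bounds by $1+o(1)$. For any $w$, we take an outcome whose time is at most the conditional mean, and add the missing $o(n)$ nodes by (3) in time $o(w(V)/D)$. Letting $\epsilon\to0$ slowly proves (7).

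By (6), (7) and Lemma 1(a), a blocking defense of budget $O(TD)$ must satisfy

$$1\le\rho B(a)+\frac1{TD}\sum_v\phi(v)\,\ell(v/n)+o(1).\tag{8}$$

Take $a$ to be a maximizer in the definition of $F$. Since $\ell\le\mu(a)$, we get $\Phi^*\ge(F-o(1))TD$.

Now let $\lambda<3$ and $a'<a_0$. Then $\ell\le\ell(a')<\mu(a)$ on $(0,a']$. If $F>0$, we have $\rho B(a)+\mu(a)F=1$. So (8) forces a defense of budget $(F+o(1))TD$ to spend $o(TD)$ on the first $a'n$ nodes. If $F=0$, this is trivial.

**Step 2: a lower bound on the time of every attack.** In this step $a$ may be any number in $(0,\alpha]$. Call the first $\lfloor an\rfloor$ nodes *hubs*. Let $r\ge\rho$ be a bounded, piecewise continuous function with $r=\rho$ on $[0,a]$. Consider the defense

$$\phi(v)=\frac Tn\big(r(v/n)-\rho\big)\,d(v).\tag{9}$$

It gives nothing to the hubs. By Lemma 1(a), its budget is $TD\big(\int(r-\rho)\psi+o(1)\big)$. Its weights are $w_v=(T/n)r_vd(v)$, where $0\le r_v=r(v/n)+o(1)$.

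Let $\gamma$ be an attack on $k$ nodes, and let $\sigma_i$ be the volume of $\{\gamma_1,\dots,\gamma_i\}$. Uniformly over attacks and over coefficients $t_i\in[0,1]$,

$$\sum_it_ib_i\le D\sum_it_i\psi_{\gamma_i}\sigma_i+o(Dn).\tag{10}$$

To see this, fix $\epsilon>0$ and cut $\gamma$ into a bounded number of consecutive segments, each short enough for Lemma 1(b). Edges inside segments contribute at most $\epsilon Dn$. For edges between a segment and the union of the earlier segments, apply (2) to the level sets of $(t_i)$ in that segment.

Fix $\delta>0$ and put $z_i=\sigma_i+\delta$. For $v=\gamma_i$, the AM–GM inequality gives

$$\frac{d(v)}{b_i}\ge\frac2{z_i}\sqrt{\frac{d(v)}{D\psi_v}}-\frac{b_i}{D\psi_vz_i^2}.$$

Multiply by $r_v$ and sum over $i$. Since $\psi_v\ge1-g$, Lemma 1(a) lets us replace the square roots by 1, with total error $o(n)$. We bound the subtracted terms by (10). As $\sigma_i\le z_i$, this yields

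$$\frac{\tau_w(\gamma)}T\ge\frac1n\sum_{i=1}^k\frac{r(\gamma_i/n)}{\sigma_i+\delta}-o(1).\tag{11}$$

The sum in (11) makes sense for any sequence of distinct nodes. Replace $\gamma$ by the sequence that lists all hubs in numerical order, followed by the first $k-\lfloor an\rfloor$ non-hubs of $\gamma$. This does not increase the sum. To check this, split $r$ as $\rho+(r-\rho)$. The first part does not increase, because no prefix volume $\sigma_i$ decreases. The second part involves only non-hubs, and each retained non-hub is preceded by at least as much volume as before.

In the new sequence, the hubs contribute $\rho\int_0^a(\xi^{1-g}+\delta)^{-1}d\xi+o(1)$. All later terms have $\sigma_i\ge a^{1-g}-o(1)$. Letting $\delta\to0$ slowly, we obtain

$$\frac{\tau_w(\gamma)}T\ge\frac{\rho a^g}g+\frac1n\sum_{an<i\le k}\frac{r(\xi_i)}{\sigma_i}-o(1),\tag{12}$$

where $n\xi_i$ is the $i$-th node of the new sequence and $\sigma_i$ is its $i$-th prefix volume.

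**Step 3: the defense for $\lambda<3$.** For $a\in[a_0,\alpha]$, call $(a,\beta)$ *admissible* if $\beta=\rho/s(1)$, or if $a=a_0$ and $\beta\ge\rho/s(1)$. For an admissible pair, use (9) with

$$r(\xi)=\beta\big(s(\xi)+\psi(\xi)R(\xi)\big)\qquad\text{for }\xi>a .$$

Define a nonincreasing function $H$ by $H(s(\xi))=R(\xi)$, with $H=0$ beyond $s(1)$. The function $\xi'\mapsto s(\xi')+\psi(\xi)R(\xi')$ has derivative $q(\xi')(\psi(\xi')-\psi(\xi))$, so it is largest at $\xi'=\xi$. Hence

$$r(\xi)\ge\beta\big(u+\psi(\xi)H(u)\big)\qquad\text{for all }\xi>a\text{ and }0\le u\le s(1).\tag{13}$$

Taking $u=s(1)$ shows that $r\ge\rho$, as Step 2 requires. If $c<1$, then $a\ne a_0$, so $r=\beta s(1)=\rho$ on $(c,1]$.

Apply (13) to the $i$-th term of (12) with $u=\theta\sigma_i$, where $\theta=s(1)/\sigma_k$. For non-hubs, $\sigma_i-\sigma_{i-1}=(\psi(\xi_i)+o(1))/n=O(1/n)$. So we obtain a Riemann sum, and

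$$\frac1n\sum_{an<i\le k}\frac{r(\xi_i)}{\sigma_i}\ge\beta J(\theta)-o(1),\qquad J(\theta)=\theta R(a)+\int_{\theta s(a)}^{\infty}\frac{H(u)}u\,du .$$

The derivative $J'(\theta)=R(a)-H(\theta s(a))/\theta$ is nondecreasing and vanishes at $\theta=1$. Hence $J(\theta)\ge J(1)$. The substitution $u=s(\xi)$ gives $\beta J(1)=\int_a^1qr/s$. Every attack on $k$ nodes therefore takes time at least $(\Theta-o(1))T$, where, by (6),

$$\Theta=\int_0^1\frac{qr}s=\rho B(a)+\mu(a)\int_0^1(r-\rho)\psi .$$

The admissible pairs form a path along which $\Theta$ is continuous. The path starts at $a=\alpha$, where $r=\rho$ and the budget is zero. It continues to $a=a_0$, after which $\beta$ and $\Theta$ tend to infinity.

If $\Theta>1$ at the start, the zero defense is blocking. Otherwise, for each $\epsilon>0$, some admissible pair has $\Theta=1+\epsilon$. Its defense is blocking w.h.p., and its budget divided by $TD$ tends to

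$$\frac{1+\epsilon-\rho B(a)}{\mu(a)}\le F+\frac{\epsilon}{\mu(a_0)}.$$

All of these defenses vanish on the first $\lfloor a_0n\rfloor$ nodes.

**Step 4: the defense for $\lambda=3$.** Here $F=(1-2\rho\sqrt\alpha)^+/2$. Fix $F'>F$ and a small $a>0$. Use (9) with $r=\rho+\beta\psi$ on $(a,1]$, where $\beta=4F'/\ln(1/a)$. The budget is $(F'+o(1))TD$.

In (12) we have $\sigma_i\le\sqrt{i/n}$ and $\sigma_k\ge\alpha/2$. So

$$\frac{\tau_w(\gamma)}T\ge2\rho\sqrt\alpha+\beta\ln\frac{\alpha}{2\sqrt a}-o(1).$$

As $a\to0$, the main terms tend to $2\rho\sqrt\alpha+2F'>1$. So the defense is blocking for a sufficiently small fixed $a$. ∎

Taking $a=\alpha$ and $\phi=0$ in (7) and (12) also solves the undefended model of [2] on these networks, with linear activation probabilities and a freely chosen seed. The least time needed to activate $\alpha n$ nodes is $(\alpha^g/g+o(1))n$, w.h.p.

## 5 Defense Strategies Based on Centrality

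For many kernels, the allocation in Theorem 1 is a familiar centrality.

**Corollary 1.**

*(a) If $\kappa(\xi,\xi')=\langle h(\xi),h(\xi')\rangle$ for an integrable $h:[0,1]\to\mathbb R^m$, then $\chi_\rho=\int(|h|^2-\rho\psi)^+$. When this is finite, $x_\rho^2=\max(|h|^2,\rho\psi)$.*

*(b) If $\kappa\in L^2$ has positive eigenvalues $\nu_1\ge\nu_2\ge\cdots$, then $\nu_1\le\chi_0\le\sum_i\nu_i$. If there is only one positive eigenvalue, with unit eigenfunction $f_1$, then $x_0^2=\nu_1f_1^2$.*

*Proof.* (a) The coalition constraints read $\int_Ax\ge|\int_Ah|$. They imply $x\ge|h|$ almost everywhere, by Lebesgue differentiation. The converse is the triangle inequality.

(b) Let $x\in\mathcal C_0$. Indicators are weakly dense among functions with values in $[0,1]$, and $\kappa$ is a compact operator. Scaling and monotone convergence then give $\langle f,\kappa f\rangle\le\langle x,f\rangle^2$ for every nonnegative $f\in L^2$. Taking $f=|f_1|$ gives $\nu_1\le\|x\|_2^2$.

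For the upper bound, let $h=(\sqrt{\nu_i}f_i)_i$, where the $f_i$ are orthonormal eigenfunctions. Then $\kappa(A,A)\le|\int_Ah|^2\le(\int_A|h|)^2$. So $|h|\in\mathcal C_0$ whenever $\int|h|^2=\sum_i\nu_i$ is finite. ∎

Part (a) with $h=\psi$ gives the squared-degree rule for Chung–Lu networks. There the square-root game is additive, so the rule is also the square of that game's Shapley value. It also shows that $\chi_\rho=\infty$ for the networks of Section 4.3.

Degree alone does not determine the answer in general. For a bipartite kernel that is constant between the two sides, part (b) makes $x_0^2$ proportional to the degree itself. For equal communities with internal density $\kappa_{\rm in}$ and a smaller positive external density, part (a) gives $\chi_0=\kappa_{\rm in}>1$. Community structure thus raises the cost of defense even when all expected degrees are equal.

On Chung–Lu networks, the defender can use the observed degrees and need not know $\psi$.

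**Corollary 2.** *Under the hypotheses of Theorem 1, let $\kappa$ be a Chung–Lu kernel with $\psi\in L^2$.*

*(a) If $D\le\sqrt n$, then for each fixed $\epsilon\in(0,1)$ the defense*

$$\phi(v)=\Big(\frac{(1+\epsilon)^3}{(1-\epsilon)^2}\,\bar w\,\Big(\frac{d(v)}D+2\epsilon\Big)^2-d(v)\Big)^+$$

*is blocking w.h.p. Its budget divided by $TD/L$ has a limit, which tends to $\chi_\rho$ as $\epsilon\to0$.*

*(b) If $\psi$ is not essentially bounded, then for every constant $C$, w.h.p. none of the Uniform, Equality and High Degree defenses of [1] is blocking with budget $CTD/L$.*

These three heuristics set $\phi(v)$ equal to $t$, $(t-d(v))^+$ and $t\,d(v)$ respectively, with $t$ determined by the budget. Part (b) covers every power-law exponent above 3.

*Proof.* (a) Since $\psi\in L^2$, we have $\max_v\psi_v=o(\sqrt n)$. So truncating probabilities at 1 affects only pairs of nodes from a set of volume $o(1)$. It follows that $\mathbb Ed(v)=(1-o(1))D\psi_v$, uniformly in $v$. Using (1) and the union bound from the proof of Theorem 1, w.h.p. every $S$ satisfies

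$$(1-\epsilon)\sum_{v\in S}\psi_v\le\sum_{v\in S}\frac{d(v)}D+\epsilon|S|+\frac nD .$$

Thus (4), obtained from $x=\psi$, remains true when $x_v$ is replaced by $(d(v)/D+2\epsilon)/(1-\epsilon)$ and $z$ is doubled. The rest of the blocking argument is unchanged. Finally, $\sum_v\operatorname{Var}d(v)\le Dn$ gives $d/D\to\psi$ in $L^2$, which determines the budget.

(b) With such a budget, each heuristic gives $w_v=O(\bar w(1+d(v)/D))$. Every weak limit $y$ of $\sqrt{w/\bar w}$ then satisfies $y\le C'\sqrt{1+\psi}$ for a constant $C'$. If the defense were blocking, the claim in the proof of Theorem 1 and Corollary 1(a) would give $y\ge\psi$. This is impossible for unbounded $\psi$. ∎

## 6 Discussion and Conclusions

We have determined asymptotically optimal play for both sides of the security diffusion game on a broad class of random networks. The results support the proposal of [1] to guide the defense by a game-theoretic centrality. They also identify the cooperative game to use, and show that its allocation must be squared.

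They further show a change of behavior at degree exponent 3. Above it, the defender puts disproportionately large amounts on the hubs and needs a budget of order at most $TD/\ln D$. Below it, for long time limits, she needs order $TD$ and does best by giving the hubs up.

Our theorems concern models with independent edges and growing average degree. The proof of Theorem 1 discards terms of relative order $\ln\ln D/L$. So it does not predict the ranking of heuristics at the small average degrees used for the random networks in [1]. The exact value at bounded average degree remains open.

## Appendix A. Proof of Lemma 1

The expectation of $e(S,S')$ differs from $Dn\,\kappa(S,S')$ only because loops are omitted and probabilities are truncated at 1. Loops correspond to a subset of $[0,1]^2$ of measure $1/n$. By Jensen's inequality, truncation loses at most $Dn\iint(\kappa-n/D)^+$. Both losses are $o(Dn)$, since $\kappa$ is integrable and $D=o(n)$. Now (1) with $t=2n$, and a union bound over the $4^n$ pairs $S,S'$, give (2).

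(a) Apply (2) with $S'=V$, taking for $S$ first the nodes with $d(v)>D\psi_v$ and then the remaining nodes.

(b) The integral of $\kappa$ over a set of small measure is uniformly small. With (2), this gives the first assertion. For the second, merge the given sets into at most $1/\delta+1$ groups of size at most $2\delta n$. The union of the squares of these groups has measure at most $2\delta$. Apply (2) to each group.

(c) Suppose not. Then there are sets $A_j$ with measure in $[\delta,1-\delta]$ and $\kappa(A_j,A_j^c)\to0$. A subsequence of their indicators converges weakly to some $f$ with $0\le f\le1$ and $0<\int f<1$. Approximating $\kappa$ in $L^1$ by step functions gives

$$\iint\kappa(\xi,\xi')f(\xi)\big(1-f(\xi')\big)\,d\xi\,d\xi'=0.$$

Choose a set $A$ of measure $\int f$ with $\{f=1\}\subseteq A\subseteq\{f>0\}$. Then $\kappa(A,A^c)=0$, which contradicts irreducibility. ∎

## Appendix B. Optimal Strategies for Small-World Networks

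We use a version of the Watts–Strogatz model [16] with independent edges. Place the nodes on a ring, let $D$ be even, and fix $p\in(0,1)$. Pairs at ring distance at most $D/2$ are adjacent with probability $1-p$. All other pairs are adjacent with probability $pD/n$.

**Theorem 3.** *Suppose that $\ln n\ll D\ll\sqrt n$, that $k=\lceil\alpha n\rceil$ for a fixed $\alpha\in(0,1)$, and that $n/T\to\rho\in[0,\infty)$. Put*

$$\Theta=\frac1p\ln\Big(1+\frac{2p\alpha}{1-p}\Big).$$

*Then $\Phi^*/(TD)\to(1/\Theta-\rho)^+$ in probability, and the Uniform defense attains this limit.*

*Proof.* By (1) and union bounds, w.h.p. all degrees are $(1+o(1))D$, and every $S$ satisfies

$$2e(S)+2\le\frac{pD}n|S|^2+(1-p)D|S|+o(Dn).$$

Apply Lemma 2 with $y_v=\sqrt{pD/n}$ and $z=(1-p)D/(2y_v)$, noting that $z^2$ has order $Dn$. It shows that every attack on $k$ nodes has $\sum_i1/b_i\ge(\Theta-o(1))n/D$. The Uniform defense therefore forces time at least $(\Theta-o(1))(Dn+\Phi)/D$.

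For the attack, w.h.p. two properties hold for every starting node. First, the first $D/2$ nodes in clockwise order induce a connected network; this fails for a given start with probability $e^{-\Omega(D)}$. Second, for $D/2<i\le k$, the $i$-th node has at least $(1-o(1))D\big((1-p)/2+pi/n\big)$ earlier neighbors, by (1).

The attacker picks a uniformly random start, captures the first $D/2$ nodes in any valid order, and continues clockwise. For every $w$, her expected time is at most

$$\frac{w(V)}n\Big(\frac D2+(1+o(1))\frac nD\int_0^\alpha\frac{du}{(1-p)/2+pu}\Big)=(\Theta+o(1))\frac{w(V)}D .$$

Since $w(V)\le(1+o(1))Dn+\Phi$, the two bounds match. ∎

For $T\gg n\ln D$, a small world is thus more expensive to defend than an Erdős–Rényi network of the same degree by a factor of order $\ln D$. This agrees with the experiments of [1], in which small worlds were the easiest networks to attack.
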